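# TIGHT BOUNDS FOR CONSTRAINT SATISFACTION WITH CLAUSE PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far noisy predictions can lift a general constraint satisfaction problem (CSP) above a random assignment. In the clause prediction model, every constraint reports the optimal value of each of its variables, correctly with probability $(1+\varepsilon)/2$. We show that these predictions give an advantage of $\Omega(\varepsilon^2)$ for every CSP of bounded arity. Our main result is a matching lower bound against all polynomial-time algorithms: under Gap-ETH, the best approximation factor for Max-E$k$SAT is $1-2^{-k}+\Theta(\varepsilon^2)$ for every sufficiently large $k$. For an arbitrary noise channel, the optimal advantage is proportional to the information in a single prediction.

We also show that one prediction per variable can be useless. Under Gap-ETH, for every $\varepsilon<1$ and all large $k$, revealing a random $\varepsilon$-fraction of a satisfying assignment does not allow a factor better than $1-2^{-k}+O(1/n)$. On nearly satisfiable formulas, under ETH and the Linear Size PCP Conjecture, the first lower bound holds from $k=6$, and the second holds for small constant $\varepsilon$ from $k=5$.

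## 1 INTRODUCTION

A learning-augmented algorithm receives an unreliable prediction along with its input, and tries to use it to get past a worst-case barrier (Mitzenmacher & Vassilvitskii, 2022). Several recent papers apply this idea to NP-hard optimization, where the prediction is a noisy copy of an optimal solution (Cohen-Addad et al., 2024; Ghoshal et al., 2025; Aamand et al., 2025; Attias et al., 2025).

For CSPs the basic barrier is approximation resistance. In Max-E$k$SAT, each clause is an OR of $k$ literals on distinct variables, and a random assignment satisfies a $1-2^{-k}$ fraction of the clauses. For $k\ge3$, improving this factor by any constant is NP-hard (Håstad, 2001).

Anonymous (2025) introduced *clause predictions*, in which a variable receives a fresh noisy bit from every clause containing it. They obtained a factor of $7/8+\Omega(\varepsilon^2/\log(1/\varepsilon))$ for Max-E3SAT, using a semidefinite programming algorithm specific to clauses of length three. Their lower bound in this model covers only algorithms resembling theirs. They also conjectured that one prediction per variable, of small constant accuracy, gives no improvement over $7/8$. Their open problems lead to three questions about CSPs in general.

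**Question 1:** *For which CSPs do clause predictions beat the random assignment?*

**Question 2:** *What is the best dependence on $\varepsilon$ among all polynomial-time algorithms?*

**Question 3:** *Are clause predictions necessary, or would one prediction per variable also suffice?*

### 1.1 Our Contributions and Discussion of Results

In every model, $x^*$ is an optimal assignment, and an algorithm's guarantee must hold for each choice of $x^*$. Guarantees are in expectation over the advice and the algorithm's coins. The first two models are due to Cohen-Addad et al. (2024) and Ghoshal et al. (2025).

**Definition 1.1** (Label Advice and Variable Subset Advice). *Each Boolean variable independently receives one symbol. In Label Advice, it is $x_i^*$ with probability $(1+\varepsilon)/2$ and $-x_i^*$ otherwise. In Variable Subset Advice, it is $x_i^*$ with probability $\varepsilon$ and blank otherwise.*

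We state the clause model for an arbitrary alphabet $\mathbb Z_s$ and arbitrary noise.

**Definition 1.2** (Clause Advice). *A channel $\Lambda$ assigns to each $a\in\mathbb Z_s$ a distribution $\Lambda_a$ on a finite set. For each constraint and each variable $x_i$ in it, we receive an independent sample from $\Lambda_{x_i^*}$. The information of the channel is*
$$h=\min_{a\ne b}\Big(1-\sum_y\sqrt{\Lambda_a(y)\Lambda_b(y)}\Big).$$

The model of Anonymous (2025) is the Boolean channel that is correct with probability $(1+\varepsilon)/2$. For this channel, $h=1-\sqrt{1-\varepsilon^2}\in[\varepsilon^2/2,\varepsilon^2]$.

**Contribution Towards Question 1.** Clause predictions beat the random assignment for every CSP. Let $\mu$ be the expected value of a uniformly random assignment.

**Theorem 1.3.** *For all $k,s$ there are $c>0$ and a polynomial-time algorithm with the following guarantee. Given Clause Advice of information $h$ for a weighted CSP of arity at most $k$ over $\mathbb Z_s$ with $OPT=\mu+\Gamma>\mu$, it finds an assignment of expected value at least*
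$$\mu+\frac{c\,h\,\Gamma}{\ln(2/\Gamma)}.$$
*If $0<\mu<1$, its approximation factor is at least $\mu+c'h$, where $c'>0$ depends only on $k,s,\mu$.*

For Max-E3SAT, this also removes the logarithm and the semidefinite program from the earlier result.

**Contribution Towards Question 2.** Our main theorem shows that this rate is optimal. Gap-ETH is stated as Conjecture C.1.

**Theorem 1.4.** *Assume Gap-ETH. There is $k_0$ such that for each $k\ge k_0$ there is $C$ with the following property. For every Boolean channel of information $h>0$, no polynomial-time algorithm with Clause Advice approximates Max-E$k$SAT within $1-2^{-k}+Ch$, even on satisfiable formulas.*

Thus, for $k\ge k_0$, the optimal factor in the model of Anonymous (2025) is
$$1-2^{-k}+\Theta(\varepsilon^2).$$
If each occurrence instead reveals the true value with probability $\varepsilon$, the optimal factor is $1-2^{-k}+\Theta(\varepsilon)$. To our knowledge, these are the first matching upper and lower bounds on the advantage that noisy predictions give for an approximation resistant CSP. Here $k_0=\log_2(1/\gamma)+O(1)$, where $\gamma$ is the gap in Gap-ETH.

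**Contribution Towards Question 3.** One prediction per variable does not suffice, at any accuracy short of perfect.

**Theorem 1.5.** *Assume Gap-ETH. There are constants $K,C$ such that the following holds for every $\varepsilon\in(0,1)$ and $k\ge K/(1-\varepsilon)$. No polynomial-time algorithm with Variable Subset Advice or Label Advice of parameter $\varepsilon$ approximates Max-E$k$SAT on $n$ variables within $1-2^{-k}+C/n$, even on satisfiable formulas.*

For large $k$, knowing a random 99% of a satisfying assignment therefore gives no constant improvement over random guessing. In contrast, arbitrarily weak clause predictions do give one.

The order of quantifiers separates this from earlier lower bounds. Ghoshal et al. (2025) and Anonymous (2025) rule out an advantage $\delta$ once $\varepsilon<\varepsilon_0(\delta)$, which leaves room for some positive advantage at every $\varepsilon$. Theorem 1.5 fixes $\varepsilon$ and rules out every constant advantage.

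Under the assumptions of those two papers, both effects appear at small arity on nearly satisfiable formulas.

**Theorem 1.6.** *Assume ETH and the Linear Size PCP Conjecture. For all $\eta>0$ and $k$ there are $C,\varepsilon_0>0$ such that, given a $(1-\eta)$-satisfiable Max-E$k$SAT formula on $n$ variables, no polynomial-time algorithm guarantees value*

*(a) $1-2^{-k}+Ch$ with Clause Advice of information $h>0$, if $k\ge6$;*

*(b) $1-2^{-k}+C/n$ with Variable Subset Advice or Label Advice of parameter $\varepsilon\le\varepsilon_0$, if $k\ge5$.*

By Theorem 1.3, part (a) is tight for every $\eta<2^{-k}$.

Theorem 1.5 proves the large-arity form of the conjecture of Anonymous (2025). Some restriction on arity is needed, since the conjecture fails at $k=3$.

**Proposition 1.7.** *With Label Advice, Max-E3SAT has a polynomial-time $7/8+\Omega(\varepsilon^4)$ approximation.*

**Organization.** Section 2 presents the algorithm, and Appendix B analyzes it. Appendix A discusses further related work. Appendix C collects the tools for our lower bounds. Appendix D proves Theorems 1.5 and 1.6(b), and Appendix E proves Theorems 1.4 and 1.6(a). Appendix F proves Proposition 1.7 and gives a limit to Theorem 1.3.

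### 1.2 Technical Overview

The algorithm uses the distinction between frequent and rare variables from Cohen-Addad et al. (2024), Aamand et al. (2025) and Anonymous (2025). We measure the cost of a wrong prediction by the Fourier mass on that variable. If rare variables carry little mass, following the predictions is already good. If they carry much mass, a local step that ignores the predictions gains $\Omega(h)$. We never simplify the formula, so we need no algorithm for clauses of mixed lengths.

For the lower bounds, write the violated fraction of clauses as $2^{-k}U$. A random assignment has $U=1$ on average, and a satisfying assignment has $U=0$. Our first ingredient is a *gate* $G$, a mean-zero function of a few auxiliary variables. Its average $\bar G$ over a large pool can be made $1$, but by convexity it cannot be made noticeably negative. If $\bar v$ is the violated fraction in a hard 3SAT instance, we build a formula with
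$$U=1+\bar G\,(M\bar v-1),$$
where $M$ is a large constant. An algorithm with $\bar G\approx0$ only ties the random assignment. An algorithm with $\bar G>0$ does worse, unless it nearly solves the hard instance. Partial progress from the advice earns nothing.

This construction fails against clause predictions. Pairing each clause with every gate makes all variables frequent, and voting then recovers them. We can afford only $q\approx1/h$ gates per clause. The average of $q$ gates fluctuates by about $1/\sqrt q$, and an algorithm could exploit these fluctuations to gain about $\sqrt h$.

Our second ingredient squares this error. We divide the hard clauses into groups of size $q$ and give all clauses in a group the *same* gates. A fluctuation $\xi$ then multiplies a single quantity, the group's average score $A$. We add a penalty $\lambda A^2$, which costs only $O(q)$ occurrences per variable. Since
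$$\lambda A^2-\xi A\ge-\xi^2/(4\lambda),$$
the gain from fluctuations falls to $O(1/q)=O(h)$. A satisfying assignment also pays this penalty, but we refund it through the gate, so the formula remains satisfiable.

### 1.3 Preliminaries and Notation

A CSP instance has variables $x_1,\dots,x_n\in\mathbb Z_s$. Each constraint is a $[0,1]$-valued function of at most $k$ distinct variables. The constraints have nonnegative weights summing to one, $\mathrm{Val}(x)$ is their weighted sum, and $OPT=\max_x\mathrm{Val}(x)$. We write $occ(i)$ for the number of constraints containing $x_i$, and discard variables that never occur. Boolean values are written $\pm1$.

The arity, alphabet and channel are fixed, and probabilities are rational. Algorithms may be randomized, and our complexity assumptions are against randomized algorithms. Our hard formulas are unweighted and may repeat clauses; Remark E.2 removes the repetitions.

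## 2 ALGORITHM FOR EVERY CSP WITH CLAUSE ADVICE

**Definition 2.1.** *Expand $\mathrm{Val}(x)=\mu+\sum_{\alpha\ne0}c_\alpha\chi_\alpha(x)$ in the characters of $\mathbb Z_s^n$. The mass of variable $i$ is $\ell_i=\sum_{\alpha:\alpha_i\ne0}|c_\alpha|$.*

Each constraint has at most $s^k$ Fourier coefficients. By Parseval and Cauchy–Schwarz, their absolute values sum to at most $s^{k/2}$. Hence
$$\sum_i\ell_i\le ks^{k/2},\qquad \sum_{\alpha:\alpha_i\ne0}|c_\alpha|^2\ge\frac{\ell_i^2}{s^k\,occ(i)}.\tag{1}$$

Let VOTE assign each variable its maximum-likelihood value given its predictions. For the symmetric Boolean channel this is the majority vote, which does not require knowing $\varepsilon$.

**Lemma 2.2.** *The expected value of VOTE is at least $OPT-2\sum_i\ell_i\min\{1,se^{-h\,occ(i)}\}$.*

The procedure LOCAL below gives a form of the bounded-occurrence guarantee of Håstad (2000) in which each variable is charged only for its own occurrences. It uses a random split of the variables, as in Barak et al. (2015).

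**Lemma 2.3.** *The expected value of LOCAL is at least $\mu+2^{-k-1}s^{-k}\sum_i\ell_i/occ(i)$.*

### 2.1 The Main Algorithm

**Algorithm 1** LOCAL

1. Put each variable in $I$ independently with probability $1/2$.
2. Give the variables outside $I$ a uniformly random assignment $z$.
3. For $i\in I$, let $g_i(a)=\mathbb E[\mathrm{Val}\mid z,x_i=a]-\mathbb E[\mathrm{Val}\mid z]$, where unassigned variables are uniform.
4. Independently for $i\in I$, set $x_i=a$ with probability $(1+g_i(a)/\ell_i)/s$. If $\ell_i=0$, choose uniformly.

**Algorithm 2** CSP-ADVICE

1. Run VOTE and LOCAL.
2. Return the assignment of larger value.

**Proof Sketch of Theorem 1.3.** Call a variable rare if it occurs $O(h^{-1}\ln(2/\Gamma))$ times. If rare variables have total mass at most $\Gamma/8$, VOTE retains half of the optimal advantage. Otherwise Lemma 2.3 gives the claimed gain. Appendix B has the details.

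## 3 CONCLUSION AND OPEN PROBLEMS

Clause predictions overcome approximation resistance for every CSP, and under Gap-ETH the best general rate is $\Theta(\varepsilon^2)$. Under the same assumption, no fixed accuracy short of perfect gives such a guarantee with one prediction per variable. We leave three questions open.

1. What are the optimal rates at small arity? Our lower bounds do not cover $k=3$ or $k=4$.
2. Which predicates stay approximation resistant under Label Advice of fixed accuracy?
3. Clause predictions do not always beat the best *advice-free algorithm* (Remark F.1). Do they always do so for NP-hard Boolean CSPs that allow negated variables?

## A OTHER RELATED WORKS

Attias et al. (2025) use Variable Subset Advice to turn an $\alpha$-approximation for Max-SAT into an $(\alpha+(1-\alpha)\varepsilon)$-approximation. This is consistent with Theorem 1.5. Substituting the revealed values shortens clauses, and the factor $1-2^{-k}$ does not apply to the shortened formula.

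They also prove under Gap-ETH that Max-3SAT keeps some constant gap under weak advice. Removing advice by paying a small exponential factor in time is the method of their paper and of Ghoshal et al. (2025). Lemma C.5 is a version of it for general channels.

Our gate extends the familiar fact that a cut of the complete graph can barely exceed half its edges. Barak et al. (2015) use that example to explain the limits of beating a random assignment. Aamand et al. (2025) study one prediction per edge for graph problems, and Dong et al. (2026) study predictions for Boolean CSPs in the streaming model.

## B OMITTED PROOFS OF SECTION 2

*Proof of Lemma 2.2.* Suppose $x_i^*=a$, and let $d=occ(i)$. The probability that a given $b\ne a$ has likelihood at least that of $a$ is at most
$$\sum_y\sqrt{\Lambda_a^{\otimes d}(y)\Lambda_b^{\otimes d}(y)}\le(1-h)^d.$$
So the vote on $i$ is wrong with probability at most $se^{-hd}$. Changing variable $i$ changes $\mathrm{Val}$ by at most $2\ell_i$. Summing over the wrong votes proves the lemma. ∎

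*Proof of Lemma 2.3.* Ignore variables with $\ell_i=0$, and fix $I$ and $z$. The function $g_i$ is the sum of the terms $c_\alpha\chi_\alpha$ whose support meets $I$ exactly in $\{i\}$. It is real, has mean zero, and satisfies $|g_i|\le\ell_i$. So step 4 defines a probability distribution.

Put $u_i=\|g_i\|_2/\ell_i\le1$, using the uniform measure on $\mathbb Z_s$. By Cauchy–Schwarz, each nontrivial character of $x_i$ has expectation at most $u_i$ in absolute value after step 4. We divide the nonconstant terms by how their support meets $I$.

- Terms that avoid $I$ average to zero over $z$.
- Terms that meet $I$ only in $i$ contribute $\mathbb E_a[g_i(a)(1+g_i(a)/\ell_i)]=\ell_iu_i^2$.
- A term that meets $I$ in a set $S$ with $|S|\ge2$ contributes at most $|c_\alpha|\prod_{i\in S}u_i\le\frac12|c_\alpha|\sum_{i\in S}u_i^2$ in absolute value. Together these terms lose at most $\frac12\sum_{i\in I}\ell_iu_i^2$.

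The expected value is therefore at least $\mu+\frac12\mathbb E\sum_{i\in I}\|g_i\|_2^2/\ell_i$. A support containing $i$ meets $I$ exactly in $\{i\}$ with probability at least $2^{-k}$. By Parseval,
$$\mathbb E\big[\mathbf 1_{i\in I}\|g_i\|_2^2\big]\ge2^{-k}\sum_{\alpha:\alpha_i\ne0}|c_\alpha|^2.$$
Now apply (1). ∎

*Proof of Theorem 1.3.* We may assume $h>0$. Set $D=h^{-1}\ln(8ks^{k/2+1}/\Gamma)$. By (1), variables with $occ(i)>D$ contribute at most $\Gamma/4$ to the loss in Lemma 2.2.

If the other variables have total mass at most $\Gamma/8$, VOTE has expected value at least $\mu+\Gamma/2$. Otherwise LOCAL has expected value at least $\mu+2^{-k-4}s^{-k}\Gamma/D$. Since $h\le1$, the first claim follows.

If $\Gamma\ge(1-\mu)/2$, the second claim follows from the first and $OPT\le1$. Otherwise LOCAL has factor at least $2\mu/(1+\mu)$, which exceeds $\mu$ by a constant. ∎

## C PRELIMINARIES FOR THE HARDNESS RESULTS

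We reduce from two gap problems. In both, there are $n$ variables $z$, each occurring in between $1$ and $\Delta$ constraints. A bar denotes an average over the constraints.

**Conjecture C.1** (Gap-ETH; Dinur, 2016; Manurangsi & Raghavendra, 2017). *There are $\gamma,\kappa\in(0,1)$ and $\Delta$ such that no $O(2^{\kappa n})$-time algorithm distinguishes the following cases for an E3SAT formula, where $v_e(z)\in\{0,1\}$ indicates that clause $e$ is violated:*
$$\textbf{Yes: }\bar v(z)=0\text{ for some }z,\qquad\textbf{No: }\bar v(z)\ge\gamma\text{ for all }z.$$

This bounded-occurrence form follows from the usual one by sampling $O(n)$ clauses and applying the linear-size reduction of Papadimitriou & Yannakakis (1991).

**Lemma C.2** (Ghoshal et al., 2025, Lemma 5.1, with Trevisan, 2001). *Assume ETH and the Linear Size PCP Conjecture (Dinur, 2016). For each $\eta>0$ there are $\kappa\in(0,1)$ and $\Delta$ such that no $O(2^{\kappa n})$-time algorithm distinguishes the following cases for a list of signed monomials $w_e(z)=\pm z_az_bz_c$, each on three distinct variables:*
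$$\textbf{Yes: }\bar w(z)\ge1-\eta/2\text{ for some }z,\qquad\textbf{No: }\bar w(z)\le\eta/2\text{ for all }z.$$

Ghoshal et al. prove this for $O_\eta(n)$ equations. Trevisan's randomized reduction bounds the occurrences, keeps the size linear, and changes the gap by an arbitrarily small constant. Kramer et al. (2026) write that reduction out for linear equations. We use the two assumptions only through this lemma.

It is convenient to describe formulas by local costs. A *cost* is a nonnegative function of at most $k$ Boolean variables with mean $1$ under the uniform distribution.

**Lemma C.3.** *Consider a list of costs whose values are multiples of $1/L$, and let $U$ be their average. There is an E$k$SAT formula, with $L2^k$ clauses per cost and at most $k$ additional dummy variables, such that $\mathrm{Val}=1-2^{-k}U$.*

*Proof.* Pad each cost $J$ to exactly $k$ variables with dummies. For each $a\in\{\pm1\}^k$, include $LJ(a)$ copies of the clause falsified only by $a$. This gives $L2^k$ clauses, of which an assignment $x$ violates $LJ(x)$. ∎

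For $t\ge2$, define the *gate*
$$G(y_1,\dots,y_t)=\begin{cases}1&\text{if }y_1=\dots=y_t,\\-\theta&\text{otherwise,}\end{cases}\qquad\theta=\frac1{2^{t-1}-1}.$$
It has mean zero, and for $t=2$ it equals $y_1y_2$. Given a pool of $N\ge t$ gate variables, let $\mathcal T$ be the set of $t$-tuples of distinct pool variables. Write $G_T$ for the gate on $T\in\mathcal T$, and $\bar G$ for the average of the $G_T$.

**Lemma C.4.** *Every assignment to the pool has $\bar G\ge-t^2/N$.*

*Proof.* Let $p$ be the fraction of pool variables equal to $1$. When sampled with replacement, $t$ variables agree with probability $p^t+(1-p)^t\ge2^{1-t}$, so the gate has nonnegative mean. A variable is repeated with probability at most $t^2/(2N)$. Since $|G|\le1$, conditioning on no repetition changes the mean by at most $t^2/N$. ∎

For distributions $P,Q$, let $\mathcal K(P,Q)=\sum_yP(y)^2/Q(y)$. This quantity is multiplicative over independent coordinates, and $\mathcal K(P,P)=1$. For a Boolean channel, let $\bar\Lambda=(\Lambda_++\Lambda_-)/2$. Then
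$$\mathcal K(\Lambda_\pm,\bar\Lambda)=1+\sum_y\frac{(\Lambda_+(y)-\Lambda_-(y))^2}{2(\Lambda_+(y)+\Lambda_-(y))}\le1+\sum_y\Big(\sqrt{\Lambda_+(y)}-\sqrt{\Lambda_-(y)}\Big)^2=1+2h.\tag{2}$$

**Lemma C.5** (Guessing the advice). *Suppose a gap problem has no $O(2^{\kappa n})$-time algorithm. Suppose a polynomial-time reduction produces a CSP instance $\Phi$, a threshold $\tau$, and a sampler for a distribution $Q$ on advice strings, with $OPT(\Phi)\le\tau$ in the No case. For each Yes instance, let $P$ be an advice distribution with $\mathcal K(P,Q)=O(2^{\kappa n/2})$. Then no polynomial-time algorithm, given advice from $P$, has expected value at least $\tau+1/\mathrm{poly}(n)$ on all large Yes instances.*

*Proof.* Suppose the expected value is at least $\tau+\delta$, with $\delta\ge1/\mathrm{poly}(n)$. Let $\pi(y)$ be the probability that the output exceeds $\tau$ on advice $y$. Values are at most $1$, so $\mathbb E_P\pi\ge\delta$. By Cauchy–Schwarz and $\pi^2\le\pi$,
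$$\delta^2\le\mathcal K(P,Q)\,\mathbb E_Q\pi.$$
Run the algorithm on $O(2^{\kappa n/2}/\delta^2)$ independent samples from $Q$, and accept if some output exceeds $\tau$. This accepts a Yes instance with probability at least $2/3$ and never accepts a No instance. It takes time $O(2^{\kappa n})$, a contradiction. ∎

In reductions from Gap-ETH, we fix
$$M=\lceil1/\gamma\rceil,\qquad\text{the least }t\text{ with }\theta\le\frac1{4M},\qquad L=\frac{16}{\theta}.$$
In reductions from Lemma C.2, we take $t=2$ and $L=1$. By decreasing $\eta$, we may assume that $1/\eta$ is an integer greater than $2$.

## D HARDNESS WITH VARIABLE SUBSET ADVICE

Filling the blanks with uniform bits turns Variable Subset Advice into Label Advice with the same parameter. So it suffices to treat the former.

*Proof of Theorem 1.5.* Let $r=\lceil\ln(8/\kappa)/(1-\varepsilon)\rceil$, so that $\varepsilon^r\le\kappa/8$. Choose $K$ so that $k\ge K/(1-\varepsilon)$ implies $k\ge3r+t$.

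**Construction.** Start with a formula from Conjecture C.1. Replace each $z_i$ by a product of $r$ new variables, called its shares, so that $v_e$ depends on $3r$ variables. Add a pool of $N=rn$ gate variables. For every clause $e$ and every $T\in\mathcal T$, include
$$J_{e,T}=1+G_T\,(Mv_e-1).$$
This has mean $1$, because $G_T$ has mean zero and is independent of $v_e$. It equals $Mv_e\ge0$ when $G_T=1$, and otherwise it is at least $1-\theta M\ge0$. So it is a cost. Lemma C.3 gives a polynomial-size formula $\Phi$ with
$$U=1+\bar G\,(M\bar v-1).$$
For large $n$, it has $n'\le3N$ variables.

**No case.** Every assignment has $0\le M\bar v-1\le M$. Lemma C.4 gives $U\ge1-Mt^2/N$, and hence
$$OPT(\Phi)\le\tau:=1-2^{-k}+3Mt^2/n'.$$

**Yes case.** Let $z^*$ satisfy the original formula. Set all gate and dummy variables to $1$. Independently for each $i$, choose its shares uniformly subject to having product $z_i^*$. Every such assignment has $U=0$ and is optimal. Let $P$ be the resulting distribution of advice, averaged over the shares. An algorithm's guarantee holds for each choice of shares, so it also holds under $P$.

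**Guessing the advice.** The advice about the shares of $z_i$ is the output of a channel with input $z_i^*$. If all $r$ shares are revealed, they determine the input. Otherwise the revealed shares are uniform, whatever the input. This channel therefore has information $\varepsilon^r$.

Let $Q$ sample the advice for gates and dummies exactly, and apply this channel to a uniform input for each $i$. By (2),
$$\mathcal K(P,Q)\le(1+2\varepsilon^r)^n\le e^{\kappa n/4}\le2^{\kappa n/2}.$$
Lemma C.5 proves the theorem with $C=6Mt^2$. ∎

*Proof of Theorem 1.6(b).* Start with an instance from Lemma C.2 and a pool of $n$ gate variables. For each $e$ and $T$, include $1/\eta-1$ copies of the cost $1-G_Tw_e$ and one copy of $1+G_T$. These have arity at most five, and
$$U=1+\bar G\,\big(\eta-(1-\eta)\bar w\big).$$
In the No case the bracket lies in $[0,1]$, so $OPT\le\tau:=1-2^{-k}+4/n$. In the Yes case, setting the gates to $1$ gives $U\le1+\eta-(1-\eta)^2\le3\eta$ for some $z$. The formula is then $(1-\eta)$-satisfiable.

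Let $P$ be the advice distribution for any optimal assignment, and let $Q$ sample every symbol from $\bar\Lambda$. The subset channel has information $\varepsilon$, and there are $n'\le2n+k$ variables. For $\varepsilon\le\varepsilon_0:=\kappa/16$, inequality (2) gives $\mathcal K(P,Q)=O(2^{\kappa n/2})$. Since $4/n\le12/n'$ for large $n$, Lemma C.5 applies with $C=24$. ∎

## E HARDNESS OF MAX-E$k$SAT WITH CLAUSE ADVICE

### E.1 Sharing Gates Within Groups

Suppose we have $m=\Theta(n)$ *tests* $w_e(z)$. Each depends on three variables, has mean zero, and satisfies $|w_e|\le7$. Each variable occurs in at most $\Delta$ tests. Fix a constant $q\ge t$ and a pool of $q$ gate variables.

Greedily form groups of $q$ tests on pairwise disjoint variables. This is possible while more than $3\Delta q$ tests remain. Discard the remaining tests. Then discard fewer than $R=|\mathcal T|^{q-1}$ groups, so that the number of groups is a multiple of $R$.

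Only $O_q(1)$ tests are lost, which changes $\bar w$ by $o(1)$ for every assignment. From now on, bars refer to the retained tests.

Give each group a sequence $(T_1,\dots,T_{q-1})\in\mathcal T^{q-1}$, using every sequence equally often. Index the tests of a group as $e_a$ for $a\in\mathbb Z_q$. The group's *triples* are
$$(e,e',T)=(e_a,e_{a+j},T_j),\qquad a\in\mathbb Z_q,\quad1\le j\le q-1.$$
There are at most $mq$ triples in total. In the next lemma, expectations are over a uniformly random triple.

**Lemma E.1.** *For every assignment, $\mathbb E[G_T]=\bar G$ and $\mathbb E[G_Tw_e]=\mathbb E[G_Tw_{e'}]$. Moreover, for all $\lambda,\beta>0$,*
$$\lambda\,\mathbb E[w_ew_{e'}]-\beta\,\mathbb E[G_Tw_e]\ \ge\ -\beta\,\bar G\,\bar w-\frac{49\lambda+\beta^2/(4\lambda)}{q-1}.$$

*Proof.* Fix the assignment. For a group, put
$$A=\frac1q\sum_aw_{e_a},\qquad H=\frac1{q-1}\sum_jG_{T_j}.$$
For each fixed $j$, both $a$ and $a+j$ are uniform in $\mathbb Z_q$. So within the group, $G_Tw_e$ and $G_Tw_{e'}$ both average to $AH$. The pair $(e,e')$ ranges over all ordered pairs of distinct tests in the group. Hence $w_ew_{e'}$ averages to
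$$\frac{q^2A^2-\sum_aw_{e_a}^2}{q(q-1)}\ge A^2-\frac{49}{q-1}.$$

A uniformly random group has a uniformly random gate sequence. Thus $H$ is an average of $q-1$ independent variables in $[-1,1]$, each of mean $\bar G$. In particular, $\mathbb EH=\bar G$ and $\mathbb E(H-\bar G)^2\le1/(q-1)$. Also $\mathbb EA=\bar w$.

In every group, completing the square gives
$$\lambda A^2-\beta AH\ge-\beta\bar GA-\frac{\beta^2}{4\lambda}(H-\bar G)^2.$$
Averaging over groups proves the lemma. No independence between $A$ and $H$ is needed. ∎

### E.2 Satisfiable Formulas

*Proof of Theorem 1.4.* Let $k\ge k_0:=t+6$. Below, the constants $C_1,C_2$ do not depend on $q$ or on the channel.

**Construction.** Start with a formula from Conjecture C.1, and use the tests $w_e=1-8v_e\in\{1,-7\}$. For each triple from Section E.1, include
$$J=1+\frac{w_ew_{e'}}{16}+G_T\Big(M(v_e+v_{e'})-\frac{17}{16}\Big).\tag{3}$$
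The variable sets of $e$, $e'$ and $T$ are disjoint, so $J$ has mean $1$. Its values are multiples of $1/L$. It remains to check that $J\ge0$.

- If $G_T=1$, then $J=(w_ew_{e'}-1)/16+M(v_e+v_{e'})$. This equals $0$, $M-\frac12$ or $2M+3$ when zero, one or two of the clauses are violated.
- If $G_T=-\theta$, then $J\ge1-\frac7{16}-2M\theta\ge\frac1{16}$.

Let $\Phi$ be the formula given by Lemma C.3.

**No case.** Substitute $v=(1-w)/8$ in (3) and use the identities of Lemma E.1:
$$U=1+\frac1{16}\mathbb E[w_ew_{e'}]-\frac M4\mathbb E[G_Tw_e]+\Big(\frac M4-\frac{17}{16}\Big)\bar G.$$
The inequality of Lemma E.1, with $\lambda=1/16$ and $\beta=M/4$, now gives
$$U\ge1+\bar G\Big(2M\bar v-\frac{17}{16}\Big)-\frac{49/16+M^2/4}{q-1}.$$
Since $\bar v\ge\gamma-o(1)$, the bracket lies in $[0,2M]$ for large $n$. Lemma C.4 gives $\bar G\ge-t^2/q$. So every assignment has $U\ge1-C_1/q$, and
$$OPT(\Phi)\le\tau:=1-2^{-k}+C_1/q.$$

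**Yes case.** Take a satisfying assignment $z^*$, and set all gate and dummy variables to $1$. Every cost (3) vanishes, so this assignment satisfies $\Phi$. Let $P$ be its distribution of Clause Advice.

**Guessing the advice.** Let $Q$ sample predictions for gates and dummies from $\Lambda_+$, exactly as $P$ does, and all other predictions from $\bar\Lambda$. The $z$-variables occur at most $6L2^kmq\le C_2qn$ times in $\Phi$. Choose
$$q=\Big\lfloor\frac{\kappa}{8C_2h}\Big\rfloor.$$
By (2),
$$\mathcal K(P,Q)\le(1+2h)^{C_2qn}\le e^{\kappa n/4}\le2^{\kappa n/2}.$$

If $h$ is below a suitable constant $h_0$, then $q\ge t$ and $q\ge\kappa/(16C_2h)$. Lemma C.5 rules out expected value $1-2^{-k}+2C_1/q$, and
$$2C_1/q\le(32C_1C_2/\kappa)\,h.$$
Take $C=\max\{32C_1C_2/\kappa,\,1/h_0\}$. This also covers $h\ge h_0$, where the stated factor exceeds $1$. ∎

### E.3 Nearly Satisfiable Formulas

*Proof of Theorem 1.6(a).* Use the monomials of Lemma C.2 as tests. For each triple, include $1/\eta-2$ copies of $1-G_Tw_e$, one copy of $1+G_T$, and one copy of $1+w_ew_{e'}$. These are costs of arity at most six, and
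$$U=1-(1-2\eta)\,\mathbb E[G_Tw_e]+\eta\,\bar G+\eta\,\mathbb E[w_ew_{e'}].$$

In the Yes case, for large $n$ some $z$ has $\bar w\ge1-\eta$. Setting the gates to $1$ gives $U\le1-(1-2\eta)(1-\eta)+2\eta\le5\eta$. So the formula is $(1-\eta)$-satisfiable.

In the No case, for large $n$ every $z$ has $\bar w\le\eta$. Lemma E.1 gives
$$U\ge1+\bar G\big(\eta-(1-2\eta)\bar w\big)-O\Big(\frac1{\eta q}\Big).$$
The bracket lies in $[0,1]$ and $\bar G\ge-4/q$. Hence $OPT\le1-2^{-k}+C_1/q$, where $C_1$ now depends on $\eta$.

Let $P$ be the advice distribution for any optimal assignment. Its values on the gates and dummies are unknown, but there are at most $q+k$ of them. Let $Q$ guess these values uniformly, sample their predictions accordingly, and sample all other predictions from $\bar\Lambda$. The guess is right with probability at least $2^{-q-k}$. The $z$-variables occur at most $C_2qn$ times, for some $C_2=C_2(\eta,k)$. Therefore
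$$\mathcal K(P,Q)\le2^{q+k}(1+2h)^{C_2qn}.$$
The factor $2^{q+k}$ is constant in $n$. Choose $q$ and $C$ as in the previous proof and apply Lemma C.5. ∎

**Remark E.2** (Distinct clauses). Replace each copy of a clause $C$ by $C\vee u$ and $C\vee\neg u$, with a fresh variable $u$. All clauses become distinct, the arity rises by one, and the violated fraction is halved. We may set every $u$ to $1$ in the optimal assignment and sample its advice exactly. Occurrences of the other variables only double. So Theorems 1.4–1.6 hold for distinct clauses at one higher arity, with any constant $\delta>0$ in place of $C/n$.

## F TWO LIMITS OF OUR RESULTS

*Proof of Proposition 1.7.* Write $\mathrm{Val}=7/8+f_1+f_2+f_3$, where $f_j$ is homogeneous of degree $j$. The absolute coefficients of $f_1,f_2,f_3$ sum to at most $3/8$, $3/8$ and $1/8$ respectively. Let $\sigma$ be this sum for $f_1$.

We return the better of two assignments. The first sets each variable independently with mean $\sigma$ times the sign of its linear coefficient. Its expected value is at least $7/8+\sigma^2/2$. This suffices if $\sigma\ge\varepsilon^2/16$, or if $OPT\le1-\varepsilon/64$.

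Otherwise, put $a=f_1(x^*)$, $b=f_2(x^*)$ and $c=f_3(x^*)$. Then $a\ge-\varepsilon^2/16$ and $a+b+c\ge1/8-\varepsilon/64$. Since $c\le1/8$, we also have $a+b\ge-\varepsilon/64$. The second assignment is the advice itself. Its expected advantage over $7/8$ is
$$a\varepsilon+b\varepsilon^2+c\varepsilon^3=(a+b+c)\varepsilon^3+(a+b)(\varepsilon^2-\varepsilon^3)+a(\varepsilon-\varepsilon^2)\ge\frac{\varepsilon^3}{32}.\qquad∎$$

**Remark F.1.** Under Gap-ETH, the baseline $\mu$ in Theorem 1.3 cannot be replaced by the best advice-free factor.

Use the alphabet $\{0,\dots,M\}$, reading $0$ as false and other symbols as true. For each 3-clause and each $b\in\{1,\dots,M\}$, define a constraint on the clause's variables and one more variable $y$. It holds if $y\notin\{0,b\}$, or if $y=0$ and the clause is true. On any instance, the best nonzero constant assignment has value at least $1-1/M$.

Now take a formula from Conjecture C.1 and include every clause with every $b$, all sharing one variable $y$. The optimum is $1$ in the Yes case, attained with $y=0$, and it is exactly $1-1/M$ in the No case.

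Suppose each prediction is the true symbol with probability $\varepsilon$ and uniform otherwise. Predictions about $y$ can be sampled exactly. Each of the other $O(n)$ predictions has $\mathcal K=1+M\varepsilon^2$ against the uniform distribution. For small constant $\varepsilon$, Lemma C.5 therefore excludes every constant improvement over $1-1/M$.
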